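\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1\mid #2\rangle}
\newcommand{\wto}{\rightharpoonup}

\title{When Redundant Constraints Can Make\\ Douglas--Rachford Shadows Converge Only Weakly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the pairs of intersecting closed, convex sets in a real Hilbert space for which the Douglas--Rachford shadow sequences converge strongly, no matter how the two sets are shrunk to closed, convex sets with the same intersection. If the intersection is boundedly compact or affine, these are exactly the boundedly regular pairs, which gives a converse to a theorem of Bauschke and Borwein. For every pair that violates our condition, one of the sets can be shrunk so that, from suitable initial points, both Douglas--Rachford and alternating projections converge weakly but not strongly, even after Ces\`aro averaging.
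\end{abstract}

\section{Introduction}
Let $\HH$ be a real Hilbert space with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. Two closed, convex sets $A,B\subseteq\HH$ with a common point define the feasibility problem
\begin{equation*}\label{eq:problem}\tag{P}
    \textnormal{Find } x\in C:=A\cap B.
\end{equation*}
A \emph{tightening} of $B$ is a closed, convex set $B'$ with $C\subseteq B'\subseteq B$, and tightenings of $A$ are defined in the same way. Tightening imposes constraints that all solutions already satisfy, so it leaves the solution set of \eqref{eq:problem} unchanged. We study its effect on the strong convergence of projection methods.

For a nonempty, closed, convex set $D$, we write $P_D$, $d_D$ and $N_D$ for its projector, distance function and normal cone, and we put $P_D^\alpha=(1-\alpha)\id+\alpha P_D$. We consider the iteration
\begin{equation*}\label{eq:dr}\tag{DR}
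    y_{n+1}=T(y_n),\qquad T=(1-\lambda)\id+\lambda P_B^\beta P_A^\alpha,
\end{equation*}
with \emph{governing sequence} $\{y_n\}$ and \emph{shadow sequences} $\{P_A(y_n)\}$ and $\{P_BP_A^\alpha(y_n)\}$. The parameters are \emph{admissible} if
\[
    \alpha,\beta\in(0,2],\qquad \lambda\in(0,1],\qquad\text{and}\qquad \lambda<1\ \text{ whenever }\max\{\alpha,\beta\}=2.
\]
The choice $(\alpha,\beta,\lambda)=(2,2,\frac12)$ gives the Douglas--Rachford method \citep{douglas1956,lions1979}, and $(1,1,1)$ gives alternating projections. The whole family appears, for instance, in \citet[Example~3.5]{borwein2015}.

The pair $(A,B)$ is \emph{boundedly regular} if $d_C(x_n)\to0$ for every bounded sequence $\{x_n\}$ with $d_A(x_n)+d_B(x_n)\to0$. The following facts are classical.

\begin{theorem}\label{thm:known}
Let $A,B\subseteq\HH$ be closed and convex with $A\cap B\ne\emptyset$.
\begin{enumerate}[label=(\roman*)]
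    \item For Douglas--Rachford and for alternating projections, the governing and shadow sequences converge weakly \citep{bregman1965,lions1979,svaiter2011}.
    \item\label{known:regular} If $(A,B)$ is boundedly regular, then alternating projections converge strongly \citep{bauschke1993}.
    \item\label{known:affine} If $A$ and $B$ are affine subspaces, then both methods converge strongly \citep{vonneumann1950,bauschke2014}.
\end{enumerate}
\end{theorem}

Strong convergence fails in general. \citet{hundal2004} showed this for alternating projections; see \citet{bauschke2026b} for simpler examples and for their Ces\`aro means. For Douglas--Rachford, \citet{bui2020} gave an example with monotone operators, and the case of two sets was settled recently in two ways. \citet{quan2026} take $A$ to be a subspace and generate $B$ from a lifted orbit of \citet{bauschke2026a}, whereas \citet{bui2026} use Hundal's hyperplane and cone.

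In each of these two-set examples, one set is flat and the other is designed without any restriction. We ask how far such a construction can go when $A$ is prescribed and the designed set has to be a tightening of a prescribed set $B$. The answer is governed by the condition
\begin{equation*}\label{eq:R}\tag{R}
    \left.
    \begin{aligned}
        &x_n\wto x,\qquad d_A(x_n)+d_B(x_n)\to0,\\
        &\ip{x_n-x}{c_n-x}\to0\ \text{ for every bounded sequence }\{c_n\}\text{ in }C
    \end{aligned}
    \ \right\}\quad\Longrightarrow\quad x_n\to x,
\end{equation*}
where $\wto$ and $\to$ stand for weak and strong convergence. The first line forces $x\in C$. Theorem~\ref{thm:main} shows that, under \eqref{eq:R}, the shadow sequences converge strongly for all tightenings and all admissible parameters. If \eqref{eq:R} fails, then one tightening of $B$ makes all admissible methods converge only weakly, from initial points that may depend on the method.

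If $C$ is boundedly compact or affine, and in particular if \eqref{eq:problem} has a unique solution, then \eqref{eq:R} is equivalent to bounded regularity (Corollary~\ref{cor:regular}). For such problems, Theorem~\ref{thm:known}\ref{known:regular} is therefore optimal among all criteria that survive the addition of redundant constraints. For example, Theorem~\ref{thm:known}\ref{known:affine} can be destroyed by tightening for every pair of closed subspaces whose sum is not closed.

\begin{remark}\label{rem:related}
Two earlier converses are close in spirit. \citet{battistoni2025} show that alternating projections are unstable for pairs that are not regular, but their perturbed sets change along the iteration, while our tightening is fixed. \citet[Corollary~3.5]{kopecka2020} considers three or more subspaces that are not boundedly regular, and finds smaller subspaces for which some nonperiodic product of projections diverges. By Theorem~\ref{thm:known}\ref{known:affine}, there is no such linear construction for two sets. Like Kopeck\'a, we work along an orthonormal sequence that nearly lies in all the sets. The plan of following successive quarter circles with summable errors is taken from \citet{hundal2004}, and was adapted to Douglas--Rachford by \citet{bui2026}. The new difficulty is that neither projector is known, so the orbit cannot be computed.
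\end{remark}

\section{Main result}
All we need to know about a step of \eqref{eq:dr} is contained in the next proposition. Its last item says that the usual Fej\'er inequality holds separately in every subspace, and this will replace explicit projection formulas.

\begin{proposition}\label{prop:step}
Let $0\in C$ and let $(\alpha,\beta,\lambda)$ be admissible. For $y\in\HH$, put $a=P_A(y)$ and $b=P_BP_A^\alpha(y)$. Then $T(y)=y-u-v$ with $u\in N_A(a)$ and $v\in N_B(b)$, and the following hold with a constant $\kappa>0$ that depends only on $(\alpha,\beta,\lambda)$.
\begin{enumerate}[label=(\roman*)]
    \item\label{step:ne} $T$ is averaged, the maps $y\mapsto a$ and $y\mapsto b$ are nonexpansive, and all three maps fix $0$.
    \item\label{step:size} $\|u\|+\|v\|\le\kappa(d_A(y)+d_B(y))$, and $|y-a|+|y-b|\le\kappa(|u|+|v|)$ for every seminorm $|\cdot|$.
    \item\label{step:energy} If $Q$ is the projector onto a closed linear subspace, then
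    \[
        \|QT(y)\|^2+2\ip{Qu}{a}+2\ip{Qv}{b}+\kappa^{-1}\|Q(a-b)\|^2\le\|Qy\|^2.
    \]
\end{enumerate}
\end{proposition}

\begin{proof}
Put $y'=P_A^\alpha(y)$, $u=\lambda\alpha(y-a)$ and $v=\lambda\beta(y'-b)$. These are normal vectors as claimed, and $T(y)=y-u-v$.

\ref{step:ne} The map $P_A^\alpha$ is nonexpansive, and it is averaged if $\alpha<2$. The same holds for $P_B^\beta$. Compositions of averaged maps are averaged \citep[Proposition~4.44]{bauschke2017}, so the claim follows from admissibility.

\ref{step:size} We have $\|u\|\le2d_A(y)$ and $\|v\|\le2d_B(y')\le2d_B(y)+4d_A(y)$. Moreover, $y-a=u/(\lambda\alpha)$ and $y-b=u/\lambda+v/(\lambda\beta)$.

\ref{step:energy} Put $p=Q(y-a)$ and $q=Q(y'-b)$. Then $Qa=Qy-p$, $Qb=Qy-\alpha p-q$ and $QT(y)=Qy-\lambda(\alpha p+\beta q)$. Expanding gives
\begin{multline}\label{eq:identity}
    \|Qy\|^2-\|QT(y)\|^2-2\ip{Qu}{a}-2\ip{Qv}{b}\\
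    =\lambda\bigl(\alpha(2-\alpha)\|p\|^2+\beta(2-\beta)\|q\|^2+(1-\lambda)\|\alpha p+\beta q\|^2\bigr).
\end{multline}
Note that $Q(a-b)=(\alpha-1)p+q$. If $\alpha=\beta=2$, then the right-hand side equals $4\lambda(1-\lambda)\|Q(a-b)\|^2$. Otherwise, at least two of its three coefficients are positive, so it dominates a positive multiple of $\|p\|^2+\|q\|^2$, and hence of $\|Q(a-b)\|^2$.
\end{proof}

The conclusions of Proposition~\ref{prop:step} are symmetric in $(A,a,u)$ and $(B,b,v)$. They therefore also hold when the sets are used in the opposite order, provided that $a$ denotes the shadow in $A$ and $b$ the shadow in $B$. Along an orbit $\{y_n\}$, we write $a_n,b_n,u_n,v_n$ for the vectors associated with $y_n$.

Both \eqref{eq:dr} and \eqref{eq:R} are compatible with translations and dilations, so we may place the origin at any point of $C$. When $0\in C$, we use the seminorm
\[
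    |x|_C=\sup\{|\ip{x}{c}|: c\in C,\ \|c\|\le1\}\le\|x\|.
\]
By convexity,
\begin{equation}\label{eq:seminorm}
    (\forall c\in C)\quad|\ip{x}{c}|\le|x|_C\max\{1,\|c\|\}.
\end{equation}
Thus, for $x=0$, the second line of \eqref{eq:R} says that $|x_n|_C\to0$. We next show that shadow sequences always satisfy the hypotheses of \eqref{eq:R}. For Douglas--Rachford, the weak convergence below is due to \citet{svaiter2011}.

\begin{proposition}\label{prop:shadow}
For all admissible parameters and every $y_0\in\HH$, the sequence $\{y_n\}$ converges weakly, $a_n-b_n\to0$, and $a_n\wto x$ for some $x\in C$. Moreover, $\ip{a_n-x}{c_n-x}\to0$ for every bounded sequence $\{c_n\}$ in $C$.
\end{proposition}

\begin{proof}
Let $0\in C$. Since $T$ is averaged and has a fixed point, $\{y_n\}$ converges weakly to some $y$ and $u_n+v_n=y_n-y_{n+1}\to0$ \citep[Proposition~5.16]{bauschke2017}. By normality,
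\begin{equation}\label{eq:normality}
    (\forall c\in C)\quad\ip{u_n}{c}\le\ip{u_n}{a_n},\qquad\ip{v_n}{c}\le\ip{v_n}{b_n}.
\end{equation}
In particular, both terms of $\pi_n=\ip{u_n}{a_n}+\ip{v_n}{b_n}$ are nonnegative. Proposition~\ref{prop:step}\ref{step:energy} with $Q=\id$ yields $\sum_n\pi_n<\infty$ and $a_n-b_n\to0$.

For $c\in C$ with $\|c\|\le1$, \eqref{eq:normality} shows that $\ip{u_n}{c}$ and $\ip{v_n}{c}$ both lie between $-\pi_n-\|u_n+v_n\|$ and $\pi_n$. Hence $|u_n|_C+|v_n|_C\to0$, and Proposition~\ref{prop:step}\ref{step:size} gives
\begin{equation}\label{eq:ya}
    |y_n-a_n|_C\to0.
\end{equation}
Every weak cluster point $x$ of the bounded sequence $\{a_n\}$ lies in $C$, and by \eqref{eq:ya} it satisfies $\ip{x}{c}=\ip{y}{c}$ for all $c\in C$. The difference of two such points is orthogonal to both of them, and so it vanishes. Thus $a_n\wto x\in C$.

Now place the origin at $x$. By \eqref{eq:ya}, we have $\ip{y_n}{c}\to0$ for each $c\in C$. With $\varepsilon_n=\sum_{i\ge n}\pi_i$, summing \eqref{eq:normality} gives
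\begin{equation}\label{eq:tail}
    (\forall m\ge n)(\forall c\in C)\quad\ip{y_n-y_m}{c}\le\varepsilon_n.
\end{equation}
Let $\{c_m\}$ be a bounded sequence in $C$. Letting $m\to\infty$ in \eqref{eq:tail} shows that $\ip{y_n}{c}\le\varepsilon_n$ for all $c\in C$, so $\limsup_m\ip{y_m}{c_m}\le0$. Next, take a subsequence that realizes $\liminf_m\ip{y_m}{c_m}$ and along which $c_m\wto c\in C$. By \eqref{eq:tail}, this lower limit is at least $\ip{y_n}{c}-\varepsilon_n$ for every $n$, and so it is nonnegative. Hence $\ip{y_m}{c_m}\to0$, and $\ip{a_m}{c_m}\to0$ follows from \eqref{eq:seminorm} and \eqref{eq:ya}.
\end{proof}

We now show that every sequence violating \eqref{eq:R} gives rise to an orbit that converges only weakly. From such a sequence we extract orthonormal vectors $\phi_1,e_1,\phi_2,e_2,\ldots$ that nearly lie in both sets. The $k$th group of added constraints forces the points of $B$ near the quarter circle from $e_k$ to $e_{k+1}$ to have a small positive component along $\phi_k$, which keeps them away from $A$. The required component decreases rapidly along the circle. As a result, the method reduces the gap between the sets by rotating towards $e_{k+1}$, while its distance to the origin hardly changes.

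\begin{theorem}\label{thm:main}
Let $A,B\subseteq\HH$ be closed and convex with $C=A\cap B\ne\emptyset$.
\begin{enumerate}[label=(\roman*)]
    \item\label{main:strong} Suppose that \eqref{eq:R} holds. Then, for all tightenings $A'$ of $A$ and $B'$ of $B$, all admissible parameters and every initial point, both shadow sequences of \eqref{eq:dr} for $(A',B')$ converge strongly to a point of $C$.
    \item\label{main:weak} Suppose that \eqref{eq:R} fails. Then there is a tightening $B'$ of $B$ with the following property. For each admissible $(\alpha,\beta,\lambda)$ and each of the ordered pairs $(A,B')$ and $(B',A)$, there is a nonempty open set of initial points for which the governing sequence, both shadow sequences, and the Ces\`aro means of all three converge weakly but not strongly.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{main:strong} Apply Proposition~\ref{prop:shadow} to $(A',B')$, whose intersection is $C$. Since $d_A(a_n)+d_B(a_n)\le\|a_n-b_n\|$, the sequence $\{a_n\}$ satisfies the hypotheses of \eqref{eq:R}. It therefore converges strongly, and so does $\{b_n\}$.

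\ref{main:weak} We translate, pass to a subsequence and rescale, to obtain $0\in C$ and a sequence with
\[
    x_n\wto0,\qquad\|x_n\|\to4,\qquad d_A(x_n)+d_B(x_n)\to0,\qquad|x_n|_C\to0.
\]
Call a unit vector $z$ \emph{$\delta$-good} if $\max\{d_A(4z),d_B(4z),|z|_C\}\le\delta$. For such a vector, the point $\hat z=P_B(4z)$ satisfies $\|\hat z\|\le4$ and $\|\hat z-4z\|\le\delta$. For every $\delta>0$ and every finite set $F\subseteq\HH$, there is a $\delta$-good vector orthogonal to $F$. Indeed, the normalized projections $z_n$ of $x_n$ onto $F^\perp$ satisfy $4z_n-x_n\to0$.

\medskip\noindent\emph{Step 1: the set $B'$.}
For $k\ge1$, put
\[
    r_k=2^{-k},\qquad m_k=32^k,\qquad\omega_k=1/m_k=r_k^5.
\]
We choose $\phi_1,e_1,\phi_2,e_2,\ldots$ in this order, and we take each new vector orthogonal to both $z$ and $\hat z$ for every vector $z$ chosen before it. Start with $\eta_1=1/16$. Given $\eta_k$, put
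\[
    \gamma_k=2^{-m_k-1}\omega_k^4\eta_k
\]
and choose a $\gamma_k$-good vector $\phi_k$. The set
\[
    W_k=\{b\in B:\|b\|\le1,\ \ip{\phi_k}{b}\ge2\gamma_k\}
\]
is weakly compact, and it is disjoint from $A$ because $|\phi_k|_C\le\gamma_k$. Since $d_A$ is weakly lower semicontinuous, there is $\Gamma_k\in(0,1]$ such that $d_A\ge\Gamma_k$ on $W_k$. Put
\[
    \eta_{k+1}=\gamma_k\Gamma_k^2
\]
and choose an $\eta_{k+1}$-good vector $e_k$. This completes the recursion. We have $\eta_{k+1}\le\gamma_k\le\eta_k/4$. Hence $\eta_k\le r_k^2$, and $\phi_k$ and all vectors chosen after it are $\gamma_k$-good.

For $j=0,\ldots,m_k$, define
\begin{align*}
    g_{k,j}&=j\omega_ke_k-(1-j\omega_k)e_{k+1},& h_{k,j}&=g_{k,j}-2^j\eta_k^{-1}\phi_k,\\
    c_{k,j}&=P_C(h_{k,j}),& f_{k,j}&=h_{k,j}-c_{k,j},
\end{align*}
and let
\[
    S_k=\{y\in\HH:\ip{f_{k,j}}{y}\le\omega_k\text{ for }j=0,\ldots,m_k\},\qquad B'=B\cap\bigcap_{k\ge1}S_k.
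\]
Since $1+2^{m_k}/\eta_k\le\omega_k^4/\gamma_k$, we have $\|h_{k,j}\|\le\omega_k^4/\gamma_k$ and $|h_{k,j}|_C\le\omega_k^4$. As $0\in C$, \eqref{eq:seminorm} gives $\|c_{k,j}\|^2\le\ip{h_{k,j}}{c_{k,j}}\le\omega_k^4\max\{1,\|c_{k,j}\|\}$. Consequently,
\begin{equation}\label{eq:norms}
    \|g_{k,j}\|\le1,\qquad\|c_{k,j}\|\le\omega_k^2,\qquad\|f_{k,j}\|\le\|h_{k,j}\|\le\omega_k^4/\gamma_k.
\end{equation}
For every $c\in C$, we have $\ip{f_{k,j}}{c}\le\ip{f_{k,j}}{c_{k,j}}\le\ip{h_{k,j}}{c_{k,j}}\le\omega_k^4$. Thus $C\subseteq S_k$ for all $k$, and $B'$ is a tightening of $B$.

\medskip\noindent\emph{Step 2: three properties of $B'$.}
Let $\Delta_k=\conv\{0,3e_k,3e_{k+1}\}$ and $B_k=B\cap\bigcap_{l\ne k}S_l$. First, we claim that
\begin{equation}\label{eq:triangle}
    (\forall x\in\Delta_k)\quad d_A(x)\le\eta_{k+1},\qquad d_{B_k}(x)\le5\eta_{k+1},\qquad d_{B'}(x)\le9\eta_k.
\end{equation}
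Write $x=4se_k+4s'e_{k+1}$ with $s,s'\ge0$ and $s+s'\le3/4$. The first bound follows from the convexity of $d_A$. For $t\in\{0,\eta_k\}$, put
\[
    q_t=x+4\eta_{k+1}\phi_{k+1}+4t\phi_k,\qquad p_t=s\hat e_k+s'\hat e_{k+1}+\eta_{k+1}\hat\phi_{k+1}+t\hat\phi_k.
\]
The weights in $p_t$ sum to at most $1$, so $p_t\in B$ and $\|p_t\|\le4$. Fix $l$ and $j$, and let $z\in\{\phi_k,e_k,\phi_{k+1},e_{k+1}\}$. If $z$ was chosen before $\phi_l$, then $h_{l,j}$ is orthogonal to $\hat z-4z$. Otherwise $z$ is $\gamma_l$-good, and $|\ip{h_{l,j}}{\hat z-4z}|\le\omega_l^4$ by \eqref{eq:norms}. Therefore,
\[
    \ip{f_{l,j}}{p_t}\le\ip{h_{l,j}}{q_t}+\omega_l^4+4\omega_l^2\le\ip{h_{l,j}}{q_t}+\omega_l.
\]
The number $\ip{h_{l,j}}{q_t}$ vanishes if $|l-k|\ge2$, and it equals $-4s(1-j\omega_l)\le0$ if $l=k-1$. It is at most $3-4\cdot2^j<0$ if $l=k+1$, and also if $l=k$ and $t=\eta_k$. Hence $p_0\in B_k$ and $p_{\eta_k}\in B'$. Now \eqref{eq:triangle} follows from $\|p_0-x\|\le5\eta_{k+1}$ and $\|p_{\eta_k}-p_0\|\le4\eta_k$.

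For the other two properties, let $b\in B'$ with $\|b\|\le1$. The second property is
\begin{equation}\label{eq:gap}
    \ip{e_k}{b}\ge r_k\quad\Longrightarrow\quad d_A(b)\ge\Gamma_k.
\end{equation}
Indeed, $g_{k,m_k}=e_k$, so the constraint with $j=m_k$ gives
\[
    \ip{\phi_k}{b}\ge2^{-m_k}\eta_k(r_k-\omega_k-\omega_k^2)\ge2\gamma_k,
\]
that is, $b\in W_k$.

The third property says that an active constraint has almost no inward radial component:
\begin{equation}\label{eq:active}
    \ip{e_{k+1}}{b}\ge0\ \text{ and }\ \ip{f_{k,j}}{b}=\omega_k\quad\Longrightarrow\quad\ip{g_{k,j}}{b}\le4\omega_k.
\end{equation}
For $j=0$, this holds because $g_{k,0}=-e_{k+1}$. For $j\ge1$, we have $h_{k,j}-2h_{k,j-1}=-g_{k,j}+2\omega_k(e_k+e_{k+1})$. Since $b$ satisfies the constraint with index $j-1$, we get
\[
    -\omega_k\le\ip{f_{k,j}-2f_{k,j-1}}{b}\le-\ip{g_{k,j}}{b}+2\sqrt2\,\omega_k+3\omega_k^2,
\]
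and \eqref{eq:active} follows from $\omega_k\le1/32$.

\medskip\noindent\emph{Step 3: one quarter circle.}
Fix admissible parameters and an order of the sets $A$ and $B'$, and let $T$ be the corresponding operator. From now on, the constants in $O(\cdot)$ and the meaning of ``large $k$'' depend only on $\kappa$. Let $Q_k$ be the projector onto $\spn\{e_k,e_{k+1}\}$, and for $k\ge2$ put
\[
    w_k=\sqrt{1-9r_k^2}\;e_k+3r_ke_{k+1}.
\]
We claim that, for large $k$, there is an integer $L_k\ge1$ such that the orbit $y_n=T^n(w_k)$ has the following properties.
\begin{enumerate}[label=(\alph*)]
    \item\label{claim:during} For $n<L_k$, we have $Q_ky_n\in\Delta_k$ and $\|Q_ky_n\|\ge1/2$, and the points $y_n,a_n,b_n$ are within $O(r_k^2)$ of $Q_ky_n$.
    \item\label{claim:end} $\|y_{L_k}-w_{k+1}\|=O(r_k)$.
    \item\label{claim:length} $(10\kappa\eta_k)^{-1}\le L_k\le\kappa\Gamma_k^{-2}$.
\end{enumerate}
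We drop the index $k$ where possible, and write $e=e_k$, $e'=e_{k+1}$ and $Q^\perp=\id-Q$. By Proposition~\ref{prop:step}\ref{step:ne}, all of $y_n,a_n,b_n$ have norm at most $1$. Let $L\le\infty$ be the first index at which one of the inequalities
\begin{equation}\label{eq:region}
    \ip{y_n}{e}\ge2r,\qquad\ip{y_n}{e'}\ge2r,\qquad\|Q^\perp y_n\|\le r^2
\end{equation}
fails. They hold for $n=0$, so $L\ge1$.

Let $n<L$. Then $Qy_n\in\Delta$, so $d_A(y_n)+d_{B'}(y_n)=O(r^2)$ by \eqref{eq:triangle}. Proposition~\ref{prop:step}\ref{step:size} gives
\begin{equation}\label{eq:small}
    \|u_n\|+\|v_n\|+\|y_n-a_n\|+\|y_n-b_n\|=O(r^2),
\end{equation}
which is at most $r$ for large $k$. Hence the coordinates of $a_n$ and $b_n$ along $e$ and $e'$ are at least $r$. In particular, the discs of radius $r$ about $Qa_n$ and $Qb_n$ in $\spn\{e,e'\}$ lie in $\Delta$. Moreover, $\|a_n-b_n\|\ge\Gamma$ by \eqref{eq:gap}. Since $\ip{u_n}{a_n}\ge0$ and $\ip{v_n}{b_n}\ge0$, summing Proposition~\ref{prop:step}\ref{step:energy} for the projector $\id$ yields
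\begin{equation}\label{eq:length}
    L\le\kappa\Gamma^{-2}.
\end{equation}

Next we split the normal vector $v_n$. We have $B'=B_k\cap S_k$, and the point $0\in B_k$ is interior to each of the finitely many half-spaces defining $S_k$. The normal cone of $B'$ is therefore the sum of the normal cones of $B_k$ and of these half-spaces \citep[Corollary~16.48]{bauschke2017}. Thus
\[
    v_n=v_n'+\sum_j\mu_{n,j}f_j,\qquad v_n'\in N_{B_k}(b_n),\qquad\mu_{n,j}\ge0,
\]
where $\mu_{n,j}>0$ only if $\ip{f_j}{b_n}=\omega$. Put $\mu_n=\sum_j\mu_{n,j}$. Since $\ip{v_n'}{b_n}\ge0$, we have $\omega\mu_n\le\ip{v_n}{b_n}\le1$. By \eqref{eq:norms}, \eqref{eq:small} and $\gamma\le\omega^3$, both $\|u_n\|$ and $\|v_n'\|$ are at most $2\omega^3/\gamma$.

Let $(D,p,\nu)$ be either $(A,a_n,u_n)$ or $(B_k,b_n,v_n')$. For every $x\in\Delta$, normality and \eqref{eq:triangle} give
\[
    \ip{\nu}{x-p}\le\|\nu\|\,d_D(x)\le\frac{2\omega^3}{\gamma}\cdot5\eta_{k+1}=10\omega^3\Gamma^2.
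\]
Maximizing over the disc of radius $r$ about $Qp$, we obtain
\begin{equation}\label{eq:normal1}
    \ip{Q^\perp\nu}{p}\ge r\|Q\nu\|-10\omega^3\Gamma^2.
\end{equation}
If $\mu_{n,j}>0$, then $Qf_j=g_j-Qc_j$ and \eqref{eq:active} give
\begin{equation}\label{eq:normal2}
    \ip{Q^\perp f_j}{b_n}=\omega-\ip{g_j}{b_n}+\ip{Qc_j}{b_n}\ge-4\omega.
\end{equation}
Put $M=\sum_{n<L}\mu_n$ and $U=\sum_{n<L}(\|Qu_n\|+\|Qv_n'\|)$. We sum Proposition~\ref{prop:step}\ref{step:energy} for the projector $Q^\perp$ over $n<L$. Using $Q^\perp y_0=0$ and \eqref{eq:length}--\eqref{eq:normal2}, we arrive at the key estimate
\begin{equation}\label{eq:key}
    \|Q^\perp y_L\|^2+2rU\le8\omega M+40\kappa\omega^3.
\end{equation}

We now follow the motion in the plane. Write
\begin{equation}\label{eq:plane}
    Q(y_n-y_{n+1})=\sum_j\mu_{n,j}g_j+\rho_n,\qquad\rho_n=Qu_n+Qv_n'-\sum_j\mu_{n,j}Qc_j.
\end{equation}
By \eqref{eq:key} and $\omega=r^5$, the total error $V=\sum_{n<L}\|\rho_n\|$ satisfies $V\le U+\omega^2M=O(r^4(M+1))$. On the other hand, $\ip{g_j}{e-e'}=1$ for all $j$. Pairing \eqref{eq:plane} with $e-e'$ and summing therefore gives $M\le\sqrt2\,(2+V)$. As $M$ is finite, these two bounds and \eqref{eq:key} imply, for large $k$,
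\begin{equation}\label{eq:closed}
    M\le3,\qquad V=O(r^4),\qquad\|Q^\perp y_L\|=O(r^{5/2}).
\end{equation}
Since $\ip{g_j}{e'}\le0$, \eqref{eq:plane} also gives $\ip{y_L}{e'}\ge3r-V$. For large $k$, the last two inequalities in \eqref{eq:region} thus still hold at $n=L$, so it is the first one that fails. The last step has length at most $r$ by \eqref{eq:small}, and hence
\begin{equation}\label{eq:exit}
    0\le\ip{y_L}{e}<2r.
\end{equation}

It remains to bound the loss of norm. If $n<L$ and $\mu_{n,j}>0$, then $\ip{g_j}{y_n}\le4\omega+\|y_n-b_n\|=O(r^2)$ by \eqref{eq:active} and \eqref{eq:small}. Hence
\[
    \|Qy_n\|^2-\|Qy_{n+1}\|^2\le2\ip{Q(y_n-y_{n+1})}{y_n}\le O(r^2)\,\mu_n+2\|\rho_n\|.
\]
By \eqref{eq:closed}, we get $\|Qy_n\|^2\ge1-O(r^2)$ for all $n\le L$. Together with \eqref{eq:region} and \eqref{eq:small}, this proves \ref{claim:during}. By \eqref{eq:exit},
\[
    \ip{y_L}{e'}\ge\ip{y_L}{e'}^2=\|Qy_L\|^2-\ip{y_L}{e}^2\ge1-O(r^2).
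\]
Thus $\|y_L-e'\|^2\le2-2\ip{y_L}{e'}=O(r^2)$, and \ref{claim:end} follows because $\|w_{k+1}-e'\|=O(r)$. In particular, $\|y_L-y_0\|\ge1$ for large $k$. Finally, $y_0\in\Delta$, so \eqref{eq:triangle} and Proposition~\ref{prop:step}\ref{step:size} give $\|y_1-y_0\|\le10\kappa\eta_k$. No later step is longer, since $T$ is nonexpansive. Hence $10\kappa\eta_kL\ge1$, which together with \eqref{eq:length} proves \ref{claim:length}.

\medskip\noindent\emph{Step 4: joining the quarter circles.}
Let $k_0$ be large, put $n_{k_0}=0$ and $n_{k+1}=n_k+L_k$ for $k\ge k_0$, and define
\[
    \zeta_n=Q_kT^{\,n-n_k}(w_k)\qquad(n_k\le n<n_{k+1}).
\]
By \ref{claim:during}, we have $\zeta_n\in\Delta_k$ and $\|\zeta_n\|\ge1/2$ for these $n$. In particular, $\zeta_n\wto0$.

Now let $\{y_n\}$ be the orbit of any point $y_0$ with $\|y_0-w_{k_0}\|<r_{k_0}$. Nonexpansiveness and \ref{claim:end} give, for $n_k\le n<n_{k+1}$,
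\[
    \|y_n-T^{\,n-n_k}(w_k)\|\le r_{k_0}+\sum_{l\ge k_0}\|T^{L_l}(w_l)-w_{l+1}\|=O(r_{k_0}).
\]
Let $\{\xi_n\}$ be $\{y_n\}$ or one of its shadow sequences. The shadow maps are nonexpansive, so \ref{claim:during} yields $\sup_n\|\xi_n-\zeta_n\|=O(r_{k_0})$. We take $k_0$ so large that this supremum is at most $1/10$. By Proposition~\ref{prop:shadow}, $\{\xi_n\}$ converges weakly to some $\xi$, and $\zeta_n\wto0$ forces $\|\xi\|\le1/10$. Hence $\|\xi_n-\xi\|\ge\frac12-\frac15$ for all $n$, so the convergence is not strong.

The Ces\`aro means $\bar\xi_n=\frac1n\sum_{i<n}\xi_i$ also converge weakly to $\xi$. Define $\bar\zeta_n$ in the same way. By \ref{claim:length},
\[
    L_k/L_{k+1}\le10\kappa^2\eta_{k+1}\Gamma_k^{-2}=10\kappa^2\gamma_k\to0,
\]
and therefore $n_k/n_{k+1}\to0$. Each $\zeta_i$ is a combination of two consecutive vectors $e_l$ whose coefficients are nonnegative and sum to at least $1/2$. For $n_{k+1}\le n<n_{k+2}$, it follows that
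\[
    \sqrt3\,\|\bar\zeta_n\|\ge\ip{\bar\zeta_n}{e_k+e_{k+1}+e_{k+2}}\ge\frac{n-n_k}{2n}\ge\frac12\Bigl(1-\frac{n_k}{n_{k+1}}\Bigr).
\]
We conclude that $\liminf_n\|\bar\xi_n-\xi\|\ge\frac1{2\sqrt3}-\frac15>0$.
\end{proof}

Recall that a closed set is \emph{boundedly compact} if its bounded subsets are relatively compact.

\begin{corollary}\label{cor:regular}
Let $A,B\subseteq\HH$ be closed and convex, and suppose that $C=A\cap B$ is nonempty and either boundedly compact or an affine subspace. Then the following are equivalent.
\begin{enumerate}[label=(\roman*)]
    \item $(A,B)$ is boundedly regular.
    \item For every tightening $B'$ of $B$ and every initial point, the Douglas--Rachford shadow sequences for $(A,B')$ converge strongly.
    \item For every tightening $B'$ of $B$ and every initial point, alternating projections for $(A,B')$ converge strongly.
\end{enumerate}
\end{corollary}

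\begin{proof}
By Theorem~\ref{thm:main}, each of (ii) and (iii) is equivalent to \eqref{eq:R}. Suppose that (i) holds, let $\{x_n\}$ satisfy the hypotheses of \eqref{eq:R}, and put $c_n=P_C(x_n)$. Then $x_n-c_n\to0$, so
\[
    \|x_n-x\|^2=\ip{x_n-x}{c_n-x}+\ip{x_n-x}{x_n-c_n}\to0.
\]
Thus bounded regularity implies \eqref{eq:R}, with no assumption on $C$.

Conversely, assume \eqref{eq:R}, and let $\{x_n\}$ be bounded with $d_A(x_n)+d_B(x_n)\to0$. It suffices to prove $d_C(x_n)\to0$ along each weakly convergent subsequence, so we may assume that $x_n\wto0\in C$. If $C$ is boundedly compact, then $|x_n|_C\to0$, and \eqref{eq:R} gives $x_n\to0$. If $C$ is a subspace, then $A+C=A$ and $B+C=B$, because $A$ and $B$ are closed and convex and contain $C$. Hence $\{x_n-P_C(x_n)\}$ satisfies the hypotheses of \eqref{eq:R} with $x=0$, and so $d_C(x_n)\to0$.
\end{proof}

\begin{remark}\label{rem:examples}
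Two closed subspaces are boundedly regular if and only if their sum is closed \citep{bauschke1996}. For instance, take $A=\ell^2\times\{0\}$, which has the form used by \citet{quan2026}, and let $B$ be the graph of $(x_k)_{k\ge1}\mapsto(x_k/k)_{k\ge1}$. Theorem~\ref{thm:main} then places the second set of a counterexample inside a subspace that meets $A$ only at the origin.

Another example is band-limited extrapolation. In $L^2(\mathbb R)$, let $A$ consist of the functions whose Fourier transform is supported in $[-1,1]$, and let $B$ consist of the functions that agree on $[-1,1]$ with a given signal $\bar x\in A$. By analyticity, $C=\{\bar x\}$. Adding to $\bar x$ the translates of a fixed nonzero element of $A$ shows that the pair is not boundedly regular. Here alternating projections are the algorithm of \citet{papoulis1975}, which converges strongly by Theorem~\ref{thm:known}\ref{known:affine}. By Corollary~\ref{cor:regular}, strong convergence can be lost when $B$ is intersected with a closed, convex set that contains the true signal.
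\end{remark}

\begin{remark}\label{rem:weaker}
For general $C$, condition \eqref{eq:R} is strictly weaker than bounded regularity, so the assumption on $C$ in Corollary~\ref{cor:regular} cannot be dropped. In $\ell^2\times\ell^2$, let
\[
    A=\ell^2\times\{0\},\qquad B=\{(s,t):t_k\ge\max\{s_k,0\}/k\text{ for all }k\ge1\}.
\]
Then $C=\{(s,0):s\le0\}$. The $k$th standard unit vector of $A$ has distance at most $1/k$ from $B$ and distance $1$ from $C$, so the pair is not boundedly regular. On the other hand, every $a\in A$ is a difference of two elements of $C$ of norm at most $\|a\|$. Applying this to $a=P_A(x_n-x)$, the second line of \eqref{eq:R} yields $P_A(x_n-x)\to0$. Together with $d_A(x_n)\to0$, this gives $x_n\to x$.
\end{remark}

\begin{remark}\label{rem:governing}
If $(\alpha,\beta)\ne(2,2)$, then \eqref{eq:identity} gives $y_n-a_n\to0$, so Theorem~\ref{thm:main}\ref{main:strong} also holds for the governing sequence. For Douglas--Rachford it does not, even when $A=\{0\}$, in which case \eqref{eq:R} is trivial.

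To see this, let $\{e_k\}_{k\ge1}$ be orthonormal, and divide the quarter circle from $e_k$ to $e_{k+1}$ into $2^k$ equal arcs. Put $z_0=e_1$, and let $z_{i+1}$ be the projection of $z_i$ onto the ray through the next division point. Then $z_i\wto0$ and $\|z_i\|\ge\prod_{k\ge1}(\cos(2^{-k-1}\pi))^{2^k}>0$. The unit vector $g_i$ in the direction of $z_i-z_{i+1}$ satisfies $\ip{g_i}{z_{i+1}}=0$ and $\ip{g_i}{z_l}\le0$ for $l>i$. Put $\delta_i=2^{-i^2}$, let $K$ be the closed convex hull of $0$ and all the points $\delta_ig_i$, and take $B=-K$. The Douglas--Rachford operator is then $T=\id-P_K$.

Let $z\in[z_i,z_{i+1}]$ with $\|z-z_{i+1}\|\ge2^{-i}$. Then $\ip{\delta_ig_i}{z}\ge\delta_{i+1}$, whereas $\ip{\delta_lg_l}{z}$ is at most $0$ for $l<i$ and at most $\delta_{i+1}$ for $l>i$. Hence $z\in N_K(\delta_ig_i)$, that is, $T(z+\delta_ig_i)=z$. The orbit of $z_i$ therefore comes within $2^{1-i}$ of $z_{i+1}$. By nonexpansiveness, it comes within $2^{2-i}$ of every $z_l$ with $l>i$. For large $i$, this orbit is not relatively compact, and so it does not converge strongly.
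\end{remark}

\begin{thebibliography}{99}
\small

\bibitem[Battistoni et~al.(2025)]{battistoni2025}
Battistoni F, Daniilidis A, De Bernardi CA, Miglierina E (2025) Characterization of regularity via variational stability of alternating projections sequences. arXiv:2511.07953

\bibitem[Bauschke and Borwein(1993)]{bauschke1993}
Bauschke HH, Borwein JM (1993) On the convergence of von Neumann's alternating projection algorithm for two sets. Set-Valued Analysis 1:185--212

\bibitem[Bauschke and Borwein(1996)]{bauschke1996}
Bauschke HH, Borwein JM (1996) On projection algorithms for solving convex feasibility problems. SIAM Review 38:367--426

\bibitem[Bauschke and Combettes(2017)]{bauschke2017}
Bauschke HH, Combettes PL (2017) Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham

\bibitem[Bauschke and Tung(2026a)]{bauschke2026a}
Bauschke HH, Tung TT (2026a) Ces\`aro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491

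\bibitem[Bauschke and Tung(2026b)]{bauschke2026b}
Bauschke HH, Tung TT (2026b) A family of alternating projection examples whose Ces\`aro means fail to converge strongly. arXiv:2611.14829

\bibitem[Bauschke et~al.(2014)]{bauschke2014}
Bauschke HH, Bello Cruz JY, Nghia TTA, Phan HM, Wang X (2014) The rate of linear convergence of the Douglas--Rachford algorithm for subspaces is the cosine of the Friedrichs angle. Journal of Approximation Theory 185:63--79

\bibitem[Borwein et~al.(2015)]{borwein2015}
Borwein JM, Sims B, Tam MK (2015) Norm convergence of realistic projection and reflection methods. Optimization 64:161--178. arXiv:1312.7323

\bibitem[Bregman(1965)]{bregman1965}
Bregman LM (1965) The method of successive projection for finding a common point of convex sets. Soviet Mathematics Doklady 6:688--692

\bibitem[B\`ui and Combettes(2020)]{bui2020}
B\`ui MN, Combettes PL (2020) The Douglas--Rachford algorithm converges only weakly. SIAM Journal on Control and Optimization 58:1118--1120

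\bibitem[B\`ui et~al.(2026)]{bui2026}
B\`ui MN, Luo H, Wang X (2026) The Douglas--Rachford algorithm for normal cones converges only weakly. arXiv:2610.26147

\bibitem[Douglas and Rachford(1956)]{douglas1956}
Douglas J, Rachford HH (1956) On the numerical solution of heat conduction problems in two and three space variables. Transactions of the American Mathematical Society 82:421--439

\bibitem[Hundal(2004)]{hundal2004}
Hundal HS (2004) An alternating projection that does not converge in norm. Nonlinear Analysis 57:35--61

\bibitem[Kopeck\'a(2020)]{kopecka2020}
Kopeck\'a E (2020) When products of projections diverge. Journal of the London Mathematical Society 102:345--367. arXiv:1901.01921

\bibitem[Lions and Mercier(1979)]{lions1979}
Lions PL, Mercier B (1979) Splitting algorithms for the sum of two nonlinear operators. SIAM Journal on Numerical Analysis 16:964--979

\bibitem[Papoulis(1975)]{papoulis1975}
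Papoulis A (1975) A new algorithm in spectral analysis and band-limited extrapolation. IEEE Transactions on Circuits and Systems 22:735--742

\bibitem[Quan and Patrinos(2026)]{quan2026}
Quan J, Patrinos P (2026) A convex feasibility problem for which Douglas--Rachford converges only weakly. arXiv preprint, October 2026

\bibitem[Svaiter(2011)]{svaiter2011}
Svaiter BF (2011) On weak convergence of the Douglas--Rachford method. SIAM Journal on Control and Optimization 49:280--287

\bibitem[von Neumann(1950)]{vonneumann1950}
von Neumann J (1950) Functional Operators, Volume II: The Geometry of Orthogonal Spaces. Princeton University Press, Princeton

\end{thebibliography}

\end{document}
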